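# The Online Oblivious Buy-at-Bulk Problem with Arbitrary Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online algorithms for Connected Facility Location and for rent-or-buy use the cost scaling factor $M$ to decide where traffic should be merged. We determine what is lost, in the absence of opening costs, when routes must be chosen without knowing $M$. In the Online Oblivious Buy-at-Bulk problem (OOBB), requests with arbitrary demands are routed on arrival, and edges are priced by a concave function hidden from the algorithm. We prove that the randomized competitive ratio of the OOBB is $\Theta((\log k/\log\log k)^2)$, where $k$ is the number of distinct points requested. The upper bound holds for arbitrary pairs and all concave functions. The lower bound uses demands of extremely different sizes, but needs only one root and rent-or-buy costs, a case whose ratio is $\Theta(\log k)$ when $M$ is known. We obtain the same tight bound for online Steiner trees and forests in which requests announce their departure times and cannot be rerouted.

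**Keywords:** Online Algorithms, Competitive Analysis, Connected Facility Location, Rent-or-Buy, Buy-at-Bulk, Randomized Algorithms.

## 1 Introduction

We first review the problems that lead to ours.

In the Online Steiner Tree problem, points of a metric space arrive one by one and each must be joined to a root. In the Online Steiner Forest problem, pairs of points arrive and must be joined to each other. Both have competitive ratio $\Theta(\log k)$, where $k$ is the number of points requested [1, 2].

The Online Connected Facility Location problem (OCFL) was introduced by San Felice, Williamson and Lee [3]. Clients are assigned to open facilities, which are joined to a root by edges that cost $M$ times their length. They gave an $O(\log^2 n)$-competitive algorithm for $n$ clients, based on the sample-and-augment technique [4], and asked whether there is a lower bound above $\Omega(\log n)$. There is not: the ratio is $\Theta(\log n)$ [5, 6]. When every point is a free facility, the OCFL is the single-source rent-or-buy problem, in which an edge with load $x$ costs $\min\{x,M\}$ per unit of length. Rent-or-buy has ratio $\Theta(\log k)$ even for arbitrary pairs [2, 6, 7]. All these algorithms use $M$, either as a sampling rate or as a counting threshold.

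The Buy-at-Bulk problem replaces $\min\{x,M\}$ by any nondecreasing concave function. An algorithm is *oblivious* if it does not use that function [8]. Offline and with one root, obliviousness costs only a constant factor [9]. Online, tree embeddings give an oblivious $O(\log|V|)$-competitive algorithm if the whole metric space $V$ is known [10, 11], but $|V|$ may be far larger than $k$.

For one root and $k$ unit demands, Gupta, Ravi, Talwar and Umboh [12] gave oblivious algorithms with ratios $O(\log^2k)$ (randomized) and $O(\log^{2.5}k)$ (deterministic), and asked whether $O(\log k)$ is possible. For $n$ arbitrary pairs and a known cost function, Bartal, Fandina and Umboh [13] obtained $O(\min\{\log k\log(kn),\log^3k\})$. They also proved nearly tight lower bounds for online tree embeddings. Those bounds do not apply to routing algorithms, which need not use a tree. To our knowledge, the best lower bound for routing was $\Omega(\log k)$.

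**Our Contributions.** We show that the Online Oblivious Buy-at-Bulk problem (OOBB), with arbitrary demands and no opening costs, has randomized competitive ratio
$$\Theta\big((\log k/\log\log k)^2\big).$$
The algorithm (Theorem 1) handles arbitrary pairs and needs no advance knowledge of the metric. Its ratio does not depend on the demands or on the number of requests.

The lower bound (Theorem 3) holds for single-source rent-or-buy in a known metric. So the lower bound question of [3] has a positive answer once clients have demands and $M$ is hidden. The demands in this construction are huge, with quasi-polynomially many bits. In particular, it says nothing about the question of [12], in which $k$ counts unit demands.

The same ratio is tight for Steiner trees and forests with announced departures and no rerouting (Theorems 2 and 3). There the lower bound needs only departure times of $O(\log^2k)$ bits.

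At each distance scale, our algorithm gives each endpoint of a request a nearby *hub*. Where the optimal network resembles a line, the important requests share few hubs, whatever $M$ is. Elsewhere they may use many, so each hub is moved to a random *portal*, and any small ball has few portals. The scales at which the optimal network does not resemble a line turn out to contribute little in total.

Several ingredients have earlier sources. Ranking terminals by nearby demand appears in [12], and the reduction to rent-or-buy functions is from [8]. Portals are chosen with exponential clocks [14, 15] and act as a sparse partition [16]. Telescoping growth ratios over scales is the idea of [11], and Lemma 4 is in the spirit of the potential arguments for light spanners [17]. The graph in the lower bound follows the recursive high-girth construction of [13]. What we add to it is a nested sequence of demands that defeats every routing algorithm.

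## 2 Problem Definitions

Let $(V,d)$ be a finite metric space, viewed as a complete graph. A request $p$ consists of distinct points $s_p,t_p$ and a positive integer demand $w_p$. A solution gives each request a path from $s_p$ to $t_p$. The load of an edge is the total demand of the paths that contain it. For a nondecreasing concave function $g$ with $g(0)=0$, the cost of the solution is
$$\sum_e d(e)\,g(\mathrm{load}(e)).$$
We write $\mathrm{ALG}_g$ for the cost of the algorithm and $\mathrm{OPT}_g$ for the minimum cost. The subscript $M$ stands for $g(x)=\min\{x,M\}$.

In the OOBB, each request must receive its path on arrival, the path is permanent, and the algorithm is not told $g$. An algorithm is $\alpha$-competitive if $E[\mathrm{ALG}_g]\le\alpha\,\mathrm{OPT}_g$ for every sequence and every $g$, both fixed independently of its random choices. An instance is *rooted* if all $t_p$ are equal.

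In the Steiner Forest problem *with departures*, each request announces a departure time instead of a demand. Paths are again permanent. The cost at a given time is the length of the union of the paths of the requests that have arrived and not departed. At every time, its expectation is compared with the optimal Steiner forest for those requests.

In both problems, $k$ is the number of distinct points requested so far.

## 3 Notation and Definitions

Logarithms are in base 2. The algorithm and its analysis use the following notation.

- $N=2^\lambda$ is an upper bound on $k^2$, with $\lambda$ at least a large constant. We assume that it is known until the proof of Theorem 1.
- $T=\lfloor\varepsilon\log\lambda\rfloor\ge1$, $K=2^T$, $\kappa=\lambda/T$ and $\Lambda=N^{1/K}$. Here $\varepsilon\le1/4$ is a small constant, so $K^2T\le\lambda$. Constants hidden in $K^{O(1)}$ do not depend on $\varepsilon$.
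- $C=2^{15}$.
- A *scale* is an integer $j$. We write $r_j=2^j$, and $\bar j$ for the least multiple of $T$ that is at least $j$.
- Each request $p$ has two *terminals*, at $s_p$ and $t_p$, both with demand $w_p$. Terminals of different requests are different objects, even if they lie at the same point.
- With $J=\lfloor\log d(s_p,t_p)\rfloor$, the terminals of $p$ are *present* at the scales $J-\lambda,\dots,\bar J$. At each such scale $j$ we have $d(s_p,t_p)\ge r_j/K$.
- For $x$ present at $j$, the *level* $\ell_j(x)$ is the total demand of the terminals that are present at $j$, lie within $r_j$ of $x$, and are processed no later than $x$. A terminal present at $j$ is present at $\bar j$, so $\ell_{\bar j}(x)\ge\ell_j(x)$.
- The *sites* $v_1,v_2,\dots$ are the distinct requested points, in order of appearance. $\tau(x)$ is the number of sites seen when $x$ is processed, including its own.
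- $\omega_j(u,c)=K^{-d(u,v_c)/r_j}$ and $Z_j(u,\sigma)=\sum_{c\le\sigma}\omega_j(u,c)$.
- The $X_{j,c}$ are independent exponential random variables with mean 1.

## 4 The Online Oblivious Algorithm

At each scale the algorithm marks some terminals as *leaders* and some leaders as *hubs*. A hub is *live* until it is retired, and retirement is permanent. Every terminal $x$ present at $j$ gets a hub $h_j(x)$ by the deterministic rule in Algorithm 1. The rule ensures that $d(x,h_j(x))\le24r_j$, and that live hubs are more than $4r_j$ apart.

The *portal* $\varphi_j(x)$ depends on the hub $u=h_j(x)$ and on the *clock* $z=h_{\bar j}(x)$. Let
$$i=\lfloor\log_\Lambda Z_j(u,\tau(z))\rfloor,\qquad \sigma=\min\{\sigma':Z_j(u,\sigma')\ge\Lambda^i\}. \tag{1}$$
Then $\varphi_j(x)$ is the site $v_c$, with $c\le\sigma$, that minimizes $X_{j,c}/\omega_j(u,c)$. The clock makes $T$ consecutive scales refer to the same moment of the past. The rounding in (1) keeps the number of essentially different moments small.

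```
while a request (s, t, w) arrives do
    J ← ⌊log d(s,t)⌋;
    for x = s, t and each scale j at which x is present do
        if a leader x′ of scale j has d(x,x′) ≤ 20 r_j and ℓ_j(x′) ≥ ℓ_j(x) then
            h_j(x) ← h_j(x′);
        else
            make x a leader of scale j;
            if a live hub u of scale j has d(x,u) ≤ 4 r_j then
                h_j(x) ← u;
            else
                make x a live hub of scale j;  h_j(x) ← x;
                while a live hub of scale j has at least C younger live
                      hubs of scale j within 12 r_j do retire it;
            end
        end
    end
    route the request along the following walk, with its cycles removed:
        s, φ_{J−λ}(s), …, φ_{J−1}(s), φ_J(t), φ_{J−1}(t), …, φ_{J−λ}(t), t;
end
```
**Algorithm 1:** The Online Oblivious algorithm.

The first and last edges of the walk are its *end edges*. Every other edge is a *step*. A step of scale $j$ joins $\varphi_j(x)$ to $\varphi_{j+1}(x')$, where $x$ and $x'$ belong to the same request and $d(x,x')\le4r_j$. We call $x$ its *lower terminal*.

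### 4.1 Analysis of the Online Oblivious Algorithm

We begin with two properties of portals. For a terminal $z$, define
$$\gamma_j(z)=\log\frac{Z_{j+1}(z,\tau(z))}{Z_j(z,\tau(z))}.$$
The value $Z_j(z,\tau(z))$ is nondecreasing in $j$ and lies in $[1,N]$. Hence
$$\gamma_j(z)\ge0\quad\text{and}\quad\sum_j\gamma_j(z)\le\lambda. \tag{2}$$

**Lemma 1.** *If $z=h_{\bar j}(x)$, then $E[d(x,\varphi_j(x))]=O(r_j/T)\,(\gamma_j(z)+\lambda/K)$. In particular, a step of scale $j$ has expected length $O(\kappa r_j)$.*

*Proof.* Let $u=h_j(x)$ and $\tau=\tau(z)$. We have $d(u,z)\le24r_j+24r_{\bar j}\le24Kr_j$. So replacing $u$ by $z$ changes each of $Z_j$ and $Z_{j+1}$ by a factor of at most $K^{24K}$.

For $c\le\sigma$, the portal is $v_c$ with probability $\omega_j(u,c)/Z_j(u,\sigma)$. Since $\sigma\le\tau$ and $Z_j(u,\sigma)\ge Z_j(u,\tau)/\Lambda$,
$$E\Big[K^{d(u,\varphi_j(x))/(2r_j)}\Big]=\frac{Z_{j+1}(u,\sigma)}{Z_j(u,\sigma)}\le\Lambda\frac{Z_{j+1}(u,\tau)}{Z_j(u,\tau)}\le\Lambda K^{48K}2^{\gamma_j(z)}.$$
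Jensen's inequality gives
$$E[d(u,\varphi_j(x))]\le\frac{2r_j}{T}\big(\lambda/K+48KT+\gamma_j(z)\big).$$
The lemma follows from $KT\le\lambda/K$, $d(x,u)\le24r_j$ and (2). □

**Lemma 2.** *Fix a point $y$ and a scale $j$. Let $\Phi$ be the set of portals $\varphi_j(x)$ of all terminals $x$ within $5r_j$ of $y$. Then*
$$E[|\Phi|]\le K^{O(1)}\quad\text{and}\quad E\Big[\sum_{v\in\Phi}d(y,v)\Big]\le K^{O(1)}\kappa r_j.$$
*Moreover, the steps of scale $j$ with lower terminal within $r_j/2$ of $y$ use a set of edges of expected total length at most $K^{O(1)}\kappa r_j$.*

*Proof.* In (1) we have $\Lambda^{-24}\le K^{-24K}\le Z_j(u,\tau(z))\le N$, so $-24\le i\le K$. It therefore suffices to prove the two bounds for the portals that arise from one value of $i$.

The hubs involved are within $58r_j$ of each other, so their weights $\omega_j(\cdot,c)$ differ by a factor of at most $K^{58}$. Let $u_0$ and $u_1$ be the ones with the smallest and largest values of $\sigma$, say $\sigma_0$ and $\sigma_1$. If $v_c$ is the portal of any of these hubs, then $c\le\sigma_1$ and
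$$\frac{X_{j,c}}{K^{116}\,\omega_j(u_1,c)}\le\frac{X_{j,c'}}{\omega_j(u_0,c')}\qquad\text{for all }c'\le\sigma_0,\ c'\ne c.$$
The rates of the exponential variables in this comparison add up to at least $Z_j(u_0,\sigma_0)\ge\Lambda^i$. So the event has probability at most
$$K^{116}\,\omega_j(u_1,c)/\Lambda^i. \tag{3}$$
By the minimality of $\sigma_1$, the sum of (3) over $c<\sigma_1$ is at most $K^{116}$. The site with $c=\sigma_1$ adds at most 1. This proves the first bound.

The first bound also accounts for the sites within $14\kappa r_j$ of $u_1$ in the second. A site at distance $\delta r_j$ from $u_1$, with $\delta>14\kappa$, has $\delta\,\omega_j(u_1,c)\le14\kappa N^{-14}$. There are at most $N$ sites, and $\Lambda^i\ge N^{-12}$. By (3), these sites contribute at most $K^{O(1)}\kappa r_j$.

Finally, let $\Phi'$ be the corresponding set at scale $j+1$. The steps in the statement use edges of total length at most $\sum_{v\in\Phi,\,v'\in\Phi'}(d(y,v)+d(y,v'))$. The sets $\Phi$ and $\Phi'$ are independent, so the last claim follows. □

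Now fix an integer $M\ge1$ and an optimal solution for it. Call its edges of load at least $M$ *bought*, and let $W$ be their total length. Let $\rho_p$ be the length of the other edges on the path of $p$, and let $R=\sum_pw_p\rho_p$. Then
$$\mathrm{OPT}_M=MW+R.$$

We regard edges as segments. The *$\delta$-prefix* of a terminal is the initial part of length $\delta$ of its optimal path, read from that terminal. If a $\delta$-prefix meets a $\delta'$-prefix, their terminals are within $\delta+\delta'$.

Let $\theta=M/K^2$. A terminal $x$ of $p$ that is present at $j$ is *heavy* at $j$ if $\ell_j(x)\ge\theta$, and *light* otherwise. It is *tight* at $j$ if $\rho_p\le r_j/(128K)$, and *loose* otherwise.

Let $U_j$ be the total demand of the terminals that are loose at $j$. Let the *net* $Y_j$ be a maximal set of terminals that are tight at $j$ and more than $r_j/2$ apart. Then
$$\sum_jr_jU_j\le512KR\qquad\text{and}\qquad r_j|Y_j|\le8KW. \tag{4}$$
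The first inequality is a geometric sum for each terminal. The second holds because the $r_j/(4K)$-prefixes of the net points are disjoint, and at least half of each is bought.

A point $y$ is *thin* at $j$ if both conditions below hold, and *thick* otherwise.

- Fewer than $C$ points of $Y_j$ lie within $110r_j$ of $y$.
- The terminals that are loose at $j$ and lie within $50r_j$ of $y$ have total demand less than $\theta$.

None of these notions depends on the random choices. The algorithm does not know which terminals are heavy. The next lemma shows that it still concentrates them near thin points.

**Lemma 3.** *If $y$ is thin at $j$, then the terminals that are heavy at $j$ and lie within $5r_j$ of $y$ have at most $2C^2$ distinct hubs of scale $j$.*

*Proof.* Write $r=r_j$. A heavy terminal within $49r$ of $y$ has a tight terminal within distance $r$, since otherwise the loose demand within $50r$ of $y$ would reach $\theta$. It is therefore within $2r$ of a net point. Live hubs are more than $4r$ apart, so:

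(∗) At any time, fewer than $C$ live hubs within $49r$ of $y$ are heavy.

Each terminal in the statement has the same hub as some heavy leader within $25r$ of $y$. Group these leaders by a net point within $2r$. There are fewer than $C$ groups, each of diameter at most $4r$. Fix a group, and let $x_0$ be its first member. The hubs used by the group are within $8r$ of $x_0$ and within $12r$ of each other.

Those created before $x_0$ were all live just before $x_0$ was processed. By the retirement rule there are at most $C$ of them.

Next consider any hub within $20r$ of $x_0$ that is $x_0$ itself or is created later. It became a leader, so its level is at least $\ell_j(x_0)$. Hence it is heavy, and it lies within $45r$ of $y$. By (∗), a hub used by the group and created no earlier than $x_0$ never has $C$ younger live hubs within $12r$. Such hubs are never retired, so by (∗) again there are fewer than $C$ of them. □

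Thick regions are rare, even when all scales are added together.

**Lemma 4.** *The terminals that are tight and thick at $j$ can be covered by $b_j$ balls of radius $r_j/2$, where $\sum_jr_jb_j\le K^{O(1)}\,\mathrm{OPT}_M/M$.*

*Proof.* Assign each such terminal to a net point within $r_j/2$, and let $b_j$ be the number of net points used. Call a net point *crowded* if at least $C$ points of $Y_j$ lie within $111r_j$ of it.

For each used net point that is not crowded, choose one terminal assigned to it. This terminal satisfies the first condition of thinness, so it violates the second. A loose terminal is within $50r_j$ of fewer than $C$ chosen terminals, because their net points are all within $101r_j$ of any one of them. Thus at most $CU_j/\theta$ used net points are not crowded. By (4), they contribute at most $K^{O(1)}R/M$ to the sum.

It remains to count the crowded points. Let $G_j$ be a maximal set of crowded points that are more than $222r_j$ apart. Let $Q_j$ be the set of net points within $222r_j$ of $G_j$. Then $Q_j$ contains every crowded point, and $|Q_j|\ge C|G_j|$. Let $P_j$ be the set of requests with a terminal in $Q_j$.

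Write $\mathrm{SF}(P)$ for the length of an optimal Steiner forest for a set $P$ of requests. We claim that, for every $P$,
$$\mathrm{SF}(P\cup P_j)\ge\mathrm{SF}(P)+\frac{r_j|Q_j|}{32K}-2^{11}r_j|P|. \tag{5}$$

Write $r=r_j$ and $q=|Q_j|$. Let $F$ be an optimal forest for $P\cup P_j$, and let $F'$ be the union of its paths for $P$. A point of $Q_j$ is *near* if some vertex of $F'$ is within $r/8$ of it, and *far* otherwise.

For a far point, the first $r/(8K)$ of its path in $F$ lies on edges outside $F'$. These parts are disjoint. So (5) holds if at least $q/2$ points are far.

Otherwise, for each near point mark one vertex of $F'$ within $r/8$ of it. There are at least $q/2$ marks, and they are more than $r/4$ apart. Cut $F'$ at the terminals of $P$ and at the vertices of degree at least 3. Every leaf is a terminal, so this gives at most $4|P|$ paths. Assign each mark to one path that contains it.

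Along each path, form consecutive *pieces*, each running from a mark to the $2^{12}$-th next mark. This gives $m\ge q/2^{13}-4|P|$ edge-disjoint pieces, each of length at least $2^{10}r$.

Join each end of each piece to a point of $G_j$ within $223r$. Each piece now links two points of $G_j$, possibly equal. Keep the pieces in a spanning forest of these links and delete the others, retaining all the new edges. The ends of a deleted piece stay connected. Its interior contains no terminal of $P$ and no branching vertex of $F'$. So the result is feasible for $P$, and it is shorter than $F'$ by at least
$$(m-|G_j|)2^{10}r-446mr\ \ge\ 2^9mr-\frac{qr}{32}\ \ge\ \frac{qr}{32}-2^{11}r|P|.$$
This proves (5).

Fix a residue class of scales modulo $T+18$, and let $S=\sum r_j|Q_j|$ over that class. Add its sets $P_j$ in decreasing order of scale, applying (5) each time. Since $|P_j|\le|Q_j|$, the negative terms total at most $2^{12}2^{-(T+18)}S=S/(64K)$. On the other hand, the bought edges and the optimal paths of these tight requests together connect all of them. Hence
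$$\frac{S}{64K}\le\mathrm{SF}\Big(\bigcup P_j\Big)\le W+\frac{S}{128K},$$
and $S\le128KW$. Summing over the $T+18$ classes completes the proof. □

Consider a step from $\varphi_j(x)$ to $\varphi_{j+1}(x')$. We call it *essential* if $r_j>W/N$, $x$ is tight and heavy at $j$, and $x'$ is heavy at $j+1$. An essential step is *good* if $x$ is thin at all scales $j,\dots,\overline{j+1}$, and *bad* otherwise.

By (4), tight terminals exist only at scales with $r_j\le8KW$. So the essential steps lie in a range of $O(\lambda)$ consecutive scales.

**Lemma 5.** *The set of edges used by bad steps has expected length at most $K^{O(1)}\kappa\,\mathrm{OPT}_M/M$.*

*Proof.* Consider the lower terminals of bad steps of scale $j$ whose first thick scale from $j$ onward is $j'$. Here $j\le j'\le j+T$, and these terminals are tight at all scales $j,\dots,j'$. They are covered by $b_{j'}$ balls of radius $r_{j'}/2$.

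For $j\le i<j'$ they are thin at $i$. So those in one ball of radius $r_{i+1}/2$ are covered by fewer than $C$ balls of radius $r_i/2$ centered at points of $Y_i$. Descending from $j'$ to $j$, we cover them all by $C^Tb_{j'}$ balls of radius $r_j/2$.

Apply the last part of Lemma 2 to each ball, and sum over $j$ and $j'$. Since $C^T=K^{15}$, the total is at most $K^{O(1)}\kappa\sum_{j'}r_{j'}b_{j'}$. Lemma 4 gives the result. □

**Lemma 6.** *The set of edges used by good steps has expected length $O(\kappa^2W)$.*

*Proof.* For each $j$, choose a maximal set of lower terminals of good steps of scale $j$ that are more than $r_j/2$ apart. Call them *owners*. Assign each good step of scale $j$ to an owner within $r_j/2$ of its lower terminal. Both terminals of the step are then within $4.5r_j$ of the owner.

An owner $y$ *owns* the bought part of its $r_j/4$-prefix. This part has length at least $r_j/8$, because $y$ is tight and its request has length at least $2r_j$. Parts owned at the same scale are disjoint.

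Given the variables $X$, the edge of a step of scale $j$ is determined by two hubs and two clocks. These have scales $j$, $j+1$, $\bar j$ and $\overline{j+1}$. The owner is thin at these scales, and the respective terminals are heavy at them. By Lemma 3, only $O(1)$ combinations occur among the steps assigned to $y$. By Lemma 1, their edges have expected total length
$$O(r_j/T)\,\big(\lambda/K+\gamma_j(z)+\gamma_{j+1}(z')\big), \tag{6}$$
where $z$ and $z'$ are the clocks of the assigned step that maximizes this expression. Spread (6) evenly over the part owned by $y$.

Fix a point $\xi$ of a bought edge. We bound its charge per unit of length. Over the $O(\lambda)$ scales, the terms $\lambda/K$ contribute $O(\lambda^2/(KT))=O(\kappa^2)$.

For the other terms, fix a multiple $q$ of $T$, and consider the terms $\gamma_i(\cdot)$ with $\bar i=q$ that are charged to $\xi$. Their owners have scales at most $q$ and all own $\xi$, so they are within $r_q/2$ of each other. Each of them is thin at $q$. The terminals whose clocks appear in these terms are heavy at $q$ and lie within $5r_q$ of any one of the owners. By Lemma 3, only $O(1)$ distinct clocks appear.

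Each index $i$ occurs in at most two terms. By (2), the terms for $q$ therefore add up to $O(\lambda)$, and they contribute $O(\lambda/T)=O(\kappa)$. There are $O(\kappa)$ relevant values of $q$. So $\xi$ is charged $O(\kappa^2)$ per unit of length. □

We can now bound the whole cost.

**Theorem 1.** *For every sequence of requests on $k$ distinct points and every nondecreasing concave $g$ with $g(0)=0$, Algorithm 1, restarted as $k$ grows, satisfies*
$$E[\mathrm{ALG}_g]=O\big((\log k/\log\log k)^2\big)\,\mathrm{OPT}_g.$$

*Proof.* First let $N$ be known and $g(x)=\min\{x,M\}$. Since $g$ is subadditive, we may split the edge traversals into classes and bound each class separately. A class costs at most $M$ times the length of its set of edges. It also costs at most the sum of demand times length over its traversals.

*End edges.* Fix an ordered pair of sites $(a,b)$, and let $w$ be the total demand between them. By Lemma 2, the end edges at $a$ of these requests have expected total length at most $K^{O(1)}\kappa\,d(a,b)/N$. Each costs at most $\min\{w,M\}$ per unit of length. Also,
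$$\mathrm{OPT}_M\ge MW+w\max\{0,d(a,b)-W\}\ge\min\{w,M\}\,d(a,b).$$
There are at most $N$ ordered pairs, so the end edges cost at most $K^{O(1)}\kappa\,\mathrm{OPT}_M$.

*Steps with $r_j\le W/N$.* Apply Lemma 2 at every site and sum over these scales. The cost is at most $K^{O(1)}\kappa MW$.

*Steps with a loose lower terminal.* By Lemma 1 and (4), they cost $O(\kappa)\sum_jr_jU_j=O(K\kappa R)$.

*Other steps that are not essential.* Such a step has an end $\varphi_i(x)$ with $x$ tight and light at $i$, and each pair $(x,i)$ is an end of at most two steps. The tight and light terminals within $r_i/2$ of one net point have total demand less than $\theta$, since the level of the last one counts them all. Only $O(\lambda)$ scales are involved. By Lemma 1 and (4), the cost is
$$O(\kappa\theta)\sum_ir_i|Y_i|=O(\kappa\lambda MW/K)=O(\kappa^2MW).$$

*Essential steps.* Multiply the bounds of Lemmas 5 and 6 by $M$.

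In total, $E[\mathrm{ALG}_M]\le(O(\kappa^2)+K^{O(1)}\kappa)\,\mathrm{OPT}_M$. Choose $\varepsilon$ so that this factor $K^{O(1)}$ is at most $\sqrt\lambda$. The ratio is then $O(\kappa^2)=O((\lambda/\log\lambda)^2)$.

On the integers up to the total demand, any admissible $g$ equals $\sum_Ma_M\min\{x,M\}$ with all $a_M\ge0$. Therefore
$$E[\mathrm{ALG}_g]=\sum_Ma_ME[\mathrm{ALG}_M]\le O(\kappa^2)\sum_Ma_M\mathrm{OPT}_M\le O(\kappa^2)\,\mathrm{OPT}_g.$$

Finally, start with a constant $\lambda$. Whenever a request would make $k^2>2^\lambda$, double $\lambda$ and restart before serving it. The optimum of each run is at most $\mathrm{OPT}_g$, and the total cost is at most the sum of the costs of the runs. Their bounds grow geometrically, and the last $\lambda$ is $O(\log k)$. □

### 4.2 Analysis of the Case $M=1$ with Departures

For the Steiner Forest problem with departures we run the same algorithm, with $\ell_j(x)$ defined as the departure time of $x$.

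**Theorem 2.** *With these levels, the algorithm is $O((\log k/\log\log k)^2)$-competitive for the Steiner Forest problem with departures.*

*Proof.* Fix a time and an optimal forest for the requests that remain at that time. Regard all its edges as bought, so that $M=1$ and $R=0$. Declare the terminals of the remaining requests tight and heavy wherever they are present. Declare all other terminals light, and neither tight nor loose. Thus $U_j=0$.

Lemmas 1 and 2 do not depend on how levels are defined. Lemmas 3–6 use three properties of heaviness:

- A terminal whose level is at least that of a heavy terminal is heavy.
- A terminal that is heavy at $j$ is heavy at $\bar j$.
- A heavy terminal near a thin point is within $r_j$ of a tight terminal.

All three hold here. Every step of a remaining request is either essential or has $r_j\le W/N$. These steps, the end edges and the restarts are bounded as in Theorem 1. □

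## 5 The Lower Bound

Let $L\ge8$ be a multiple of 4. Erdős and Sachs [18] proved that for all $\Delta,h\ge3$ there is a $\Delta$-regular graph with girth at least $h$ and $\Delta^{O(h)}$ vertices. Taking a bipartite double cover, we get an $L^3$-regular bipartite graph $H$ with girth greater than $2L$ and $\nu=L^{O(L)}$ vertices. Split its edges into perfect matchings $\mu_{q,c}$, for $1\le q\le L$ and $1\le c\le L^2$. We view each matching as a permutation of the vertices.

The *gadget* has layers $0,\dots,L$. Layers $0$ and $L$ are single vertices, called *poles*. Every other layer $q$ has an *inner* vertex $(v,q)$ for each vertex $v$ of $H$. Each pole is adjacent to the whole neighboring layer. For $1\le q\le L-2$ and every $c$, the vertex $(v,q)$ is adjacent to $(\mu_{q,c}(v),q+1)$.

A *line* is a path of $L$ edges between the poles that uses the same $c$ throughout. There are $A=\nu L^2$ lines, which we number from 1 to $A$. The *middle edges* of a line are its $L/2$ edges between layers $L/4$ and $3L/4$. Distinct lines share no middle edge, and the $\nu$ lines with $c=1$ cover all vertices.

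Consecutive edges of a cycle on inner vertices come from different matchings. So the cycle projects to a closed walk in $H$ that never backtracks, and it has more than $2L$ edges.

**Lemma 7.** *Let $F$ be a set of gadget edges that connects each inner vertex of a line to a pole. If $F$ omits $u$ middle edges of the line, then it contains at least $(u-1)L/4$ edges outside the line.*

*Proof.* Assume $u\ge2$. Between consecutive omitted middle edges lie $u-1$ subpaths of the line, possibly single vertices. From each subpath, take a simple path in $F$ to a pole. Keep the $L/4$ edges that follow its last vertex on the subpath.

The kept part begins with an edge outside the line, and it reaches no pole. If it met the line again, or met another kept part, there would be a cycle on inner vertices with at most $L+L/2$ edges. So the kept parts are disjoint and contain no edge of the line. □

Let $\Gamma_0$ be one edge of length 1, with the root at one end. Obtain $\Gamma_i$ by replacing every edge of $\Gamma_{i-1}$ by a gadget with edges of length $L^{-i}$, whose poles are the ends of the replaced edge. The metric is the shortest path metric of $\Gamma_L$. Every vertex is within distance 1 of the root.

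Each edge of $\Gamma_i$ becomes a subgraph of $\Gamma_L$, its *bundle*, which meets the rest of $\Gamma_L$ only at the two ends of the edge. A route *crosses* the edge if it contains a path between these ends inside the bundle. Such a path has length at least $L^{-i}$.

We replace each metric edge used by the algorithm by a fixed shortest path in $\Gamma_L$. This does not increase the length of any union of routes. A route between two vertices of $\Gamma_i$ then crosses all edges of some path of $\Gamma_i$ between them.

**Theorem 3.** *For every sufficiently large $n$ there is a metric space, known in advance, with the following property. For every randomized algorithm for the OOBB, there are a rooted sequence of at most $n$ requests and an integer $M$ such that*
$$E[\mathrm{ALG}_M]=\Omega\big((\log n/\log\log n)^2\big)\,\mathrm{OPT}_M.$$
*The same bound holds for unit demands on at most $n+1$ points, if requests may be repeated. It also holds for rooted instances of the Steiner Forest problem with departures.*

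*Proof.* The sequence has at most $L$ phases. Phase $i$ starts with a path $S_{i-1}$ of $\Gamma_{i-1}$, which has $L^{i-1}$ edges and joins the ends of $\Gamma_0$. Initially $S_0=\Gamma_0$. The phase works in the gadgets that replace the edges of $S_{i-1}$.

It makes *attempts* $a=1,2,\dots,A$. Attempt $a$ requests a route to the root from every inner vertex of line $a$, in each of these gadgets. These copies of line $a$ have $L^i/2$ middle edges. The attempt *succeeds* if, in expectation, at least $L^i/4$ of them are crossed by none of its routes.

At the first successful attempt $a_i$, the phase ends, and the copies of line $a_i$ form $S_i$. If no attempt succeeds, the sequence ends. Success is defined by an expectation, so the sequence depends on the algorithm but not on its random choices. It has at most $n_0=AL^{L+1}=L^{O(L)}$ requests.

Let $B=A+1$. Attempt $a$ of phase $i$ has *rank*
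$$\pi=\sum_{q<i}(a_q-1)B^{L-q}+aB^{L-i},$$
and its requests have demand $n_0^{\pi}$. Ranks increase within a phase. Every rank of a later phase is above the failed attempts of phase $i$ and below its successful attempt.

For a rank $m$, let $M=n_0^m$, and call a request *large* if its rank is at least $m$. The algorithm pays at least $M$ times the length of the union of the routes of the large requests. The other requests have total demand at most $M$. So if a subgraph of length $\beta$ connects the large requests to the root, then
$$\mathrm{OPT}_M\le M(\beta+1). \tag{7}$$

*Case 1: no attempt of some phase $i$ succeeds.* Let $m$ be the rank of its first attempt. The large requests are those of phase $i$ and those of the earlier successful attempts, which lie on $S_{i-1}$. The lines with $c=1$ in the gadgets of phase $i$ connect all of them to the root, with $\beta=\nu$.

Each of the $A$ attempts crosses, in expectation, at least $L^i/4$ of its own middle edges. These edges are different for different attempts. Therefore $E[\mathrm{ALG}_M]\ge MA/4=M\nu L^2/4$. By (7), the ratio is at least $L^2/8$.

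*Case 2: all $L$ phases have a successful attempt.* Let $m$ be the rank of the last one. The large requests are exactly those of the successful attempts. They all lie on $S_L$, so (7) gives $\mathrm{OPT}_M\le2M$.

Apply Lemma 7 in each gadget of phase $i$ to the edges crossed by the successful attempt. In expectation, this attempt crosses at least
$$\Big(\frac{L^i}{4}-L^{i-1}\Big)\frac L4\ \ge\ \frac{L^{i+1}}{32}$$
edges of these gadgets that are not on $S_i$. They account for length at least $L/32$. The bundles counted in later phases lie inside bundles of edges of $S_i$, so nothing is counted twice. Hence $E[\mathrm{ALG}_M]\ge ML^2/32$, and the ratio is at least $L^2/64$.

The largest admissible $L$ with $n_0\le n$ is $\Omega(\log n/\log\log n)$. This proves the first statement.

Given an algorithm for unit demands, we can serve a demand $w$ by feeding it $w$ unit requests and choosing one of the $w$ paths uniformly at random. Conditioned on those paths, the expected load of each edge is unchanged. By concavity, the expected cost does not increase. Splitting requests into unit requests does not increase the optimum. So the lower bound carries over to unit demands.

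For departures, let all requests arrive before time 1, and let a request of rank $\pi$ depart just after time $\pi$. At time $m$ the remaining requests are the large ones, and the optimum is at most $\beta$. The two cases above give the same bound. □

## 6 Conclusion and Future Work

With arbitrary demands and no opening costs, hiding $M$ raises the randomized competitive ratio of online rent-or-buy from $\Theta(\log k)$ to $\Theta((\log k/\log\log k)^2)$. Passing from one root to arbitrary pairs, and from rent-or-buy to all concave functions, costs only a further constant factor. The same ratio governs Steiner trees and forests with announced departures and no rerouting.

We leave three questions. Can a deterministic algorithm match the bound? How does the ratio depend on the range of the demands, which is extreme in our lower bound? And what is the ratio of the OCFL with opening costs when clients announce their departures?
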